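# Minimax Distributional Matrix Completion in the Wasserstein Space: Any Dimension, No Regularity, Unknown Propensities

Claude

*Autonomous unpublished manuscript*

We study distributional matrix completion, in which a missing probability distribution is imputed from samples drawn at other entries of a matrix. Feitelberg, Choi, Agarwal, and Dwivedi proved an asymptotic 2-Wasserstein error bound for smooth one-dimensional distributions that are missing completely at random. We prove a finite-sample bound for arbitrary distributions on any compact metric space and for every Wasserstein order $q\ge1$. The observation probabilities may be unknown functions of the latent factors, provided they are at least $p$. In the earlier setting, our bound improves the earlier one. For $N$ rows with $d$-dimensional factors, $M$ columns, and $n$ samples per entry in $[0,1]^D$, we show that the minimax risk in $W_q^q$ is of order

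$$(Np)^{-\frac qd}+(nNp)^{-\frac{q}{d+\max(D,2q)}}+\sqrt{\frac{\log(enMp)}{nMp}}+\frac1{Mp}.$$

The bounds match up to constants, except for a logarithmic factor when $D=2q$. The estimator has no tuning parameters, but it takes exponential time.

## 1. Introduction

Distributional matrix completion asks for the probability distribution behind a matrix entry when only some entries are observed, each through finitely many samples. Feitelberg et al. [1] introduced the problem together with a nearest neighbors estimator, Dist-NN. Their main theorem concerns a Lipschitz latent factor model with $N+1$ rows, $M+1$ columns, and observation probability $p$. If $\mathcal N_{i,\eta}$ is the set of neighbors found at threshold $\eta$, it states that

$$W_2^2(\hat\mu_{ij},\mu_{ij})=\mathcal O_p\left(\eta+\frac1{n|\mathcal N_{i,\eta}|}+\frac{\log^2n}{n^2}+\sqrt{\frac{\log(2N)}{Mp^2}}\right)\tag{1}$$

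as the sample size $n$ in the target column grows. The statement is conditional on having a neighbor and on rows sharing enough observed columns.

An example shows what this leaves open. Suppose a health system wants the distribution of patient outcomes for every pair of a clinic and a treatment protocol. An outcome consists of several measurements, some of them discrete. Clinics favor the protocols that suit their patients. A clinic may treat very few patients under a protocol, and two clinics may have no protocol in common.

None of these features is covered by (1). It requires one-dimensional distributions with smooth densities bounded away from zero, and entries that are missing completely at random (MCAR). It tends to zero only if $n\to\infty$ and $Mp^2\to\infty$. Weaker assumptions, higher dimensions, and non-random missingness are the three directions for future work named in [1, Sec. 6].

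We remove these restrictions together and determine the minimax rate of the resulting problem. The main difficulty is finding neighbors. With one sample per entry, empirical Wasserstein distances are dominated by noise, and when $Mp^2$ is small, most pairs of rows cannot be compared at all. We therefore do not estimate distances between rows. Each partition of the rows into groups of neighbors yields a completed matrix, and we choose among these matrices by testing them against held-out samples.

### 1.1. Related work

**Matrix completion.** Nearest neighbors under scalar latent factor models is analyzed in [4, 5]. Searching over all partitions of the rows is a standard route to minimax rates in graphon estimation [6], and we borrow it.

**Matrix completion over distributions.** The closest work is [1]. Its revised version adds two-sided and doubly robust estimators under further assumptions on the columns. It still treats regular one-dimensional distributions under MCAR. Choi et al. [2] allow multivariate entries and confounded missingness, and Wang and Wong [3] study a low-rank model. Both measure error in maximum mean discrepancy. That metric is a Hilbert norm of the difference of two measures, a structure which $W_2$ lacks.

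**Observed covariates.** If the row factors were known, each column would be a distributional regression problem. Pooling the samples of neighbors, and the resulting $W_1$ rates, are studied in [7, 8, 9]. Our first two terms are of this kind. The last two are the cost of not observing the factors.

**Estimation by testing.** Building estimators from pairwise tests goes back to Le Cam and Birgé. We use the penalized min-max rule of Baraud and Birgé [10]. Baraud [11] extends their approach to other losses, including $W_1$ on $[0,1]$, and tests between Wasserstein balls are studied in [12]. Our test function comes from the classical interpolation of Kantorovich potentials [14, Ch. 7]. We bound its influence in the spirit of [10, 13], and we combine scales by Lepski's method [15].

### 1.2. Organization and notation

Sec. 2 gives the model, Sec. 3 the estimator, and Sec. 4 the results. Sec. 5 discusses what remains open. All proofs are in the appendix.

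**Notation.** We write $[m]=\{1,\dots,m\}$ and let $\delta_z$ be the point mass at $z$. The empirical distribution of $s$ i.i.d. samples from $\mu$ is $\mu^{(s)}$. We write $a\lesssim b$ when $a\le Cb$, with $C$ depending only on the parameters named in the relevant statement. Cubes carry the sup-norm. Using the Euclidean norm instead changes only constants.

## 2. Setup and data-generating process

### 2.1. Problem setup

Let $(\mathcal X,\rho)$ be a compact metric space of diameter at most 1. Each entry $(u,v)\in[N+1]\times[M+1]$ has a distribution $\mu_{uv}$ on $\mathcal X$. If $A_{uv}=1$, we observe $n\ge1$ i.i.d. samples $Y_{uv}=(X_{uv,1},\dots,X_{uv,n})$ from $\mu_{uv}$. If $A_{uv}=0$, we observe nothing. Given the latent factors below and the mask $A$, samples are independent across entries. When sample sizes differ, we let $n$ be the smallest and discard the surplus.

The goal is to estimate $\mu_{ij}$ at a fixed entry $(i,j)$ without using samples from that entry.

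### 2.2. Wasserstein distance background

Fix $q\in[1,\infty)$. The quantity $W_q^q(\mu,\nu)$ is the minimum of $\mathbb E\rho(X,X')^q$ over couplings of $X\sim\mu$ and $X'\sim\nu$. We record the accuracy of empirical distributions as follows.

**Definition 1** (Sampling modulus). *A function $\omega:(0,1]\to(0,1]$ is a sampling modulus for a family of distributions if $\omega(t)/t^q$ is nondecreasing and every $\mu$ in the family satisfies*

$$\mathbb P\big(W_q(\mu^{(s)},\mu)>t\big)\le e^{1-s\omega(t)}\qquad\text{for all }s\ge1,\ t\in(0,1].$$

The next lemma (proven in App. A.4) shows that this places no restriction on the distributions.

**Lemma 1** (Examples of moduli).

*(a) The family of all distributions on $\mathcal X$ has a sampling modulus.*

*(b) For all distributions on $[0,1]^D$, one may take $\omega(t)=ct^{\max(D,2q)}$ if $D\ne2q$, and $\omega(t)=ct^{2q}/\log^2(e/t)$ if $D=2q$. Here $c>0$ depends only on $D$ and $q$.*

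*(c) Let $q=2$. For distributions supported on a subinterval of $[0,1]$ with density at least $c_0$ there, one may take $\omega(t)=\min(1,2c_0^2)\,t^2$.*

### 2.3. Data-generating process

**Assumption 1** (Lipschitz latent factor model). *The row factors $x_u$ are i.i.d. in a separable metric space $(\mathcal H_{row},d_{row})$. The column factors $y_v$ are i.i.d. in an arbitrary measurable space and are independent of the row factors. We have $\mu_{uv}=f(x_u,y_v)$ for a measurable $f$ such that*

$$W_q\big(f(x,y),f(x',y)\big)\le L\,d_{row}(x,x')\qquad\text{for all }x,x',y.$$

For $q=2$ this is the model of [1], with the i.i.d. sampling used in its proofs made explicit. We measure the supply of neighbors by

$$\phi(t)\triangleq\inf_{x\in\mathcal H_{row}}\mathbb P\big(L\,d_{row}(x,x_1)\le t\big).$$

**Assumption 2** (Positivity). *Given the latent factors, the $A_{uv}$ are independent Bernoulli variables with means $\pi_{uv}=\pi(x_u,y_v)$, for a measurable function $\pi\ge p>0$.*

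MCAR is the case $\pi\equiv p$. In general, the same unobserved factors drive the distributions and the mask, so entries are missing not at random. The function $\pi$ is unknown and need not be continuous. We place no bound on $\sup\pi/p$.

## 3. Estimation method

### 3.1. Comparing two candidate distributions

Let $\nu$ and $\nu'$ be finitely supported. By linear programming duality, $W_q^q(\nu,\nu')$ is the maximum of $\int a\,d\nu+\int a'\,d\nu'$ over functions on the two supports with $a(z)+a'(z')\le\rho(z,z')^q$. Take the unique maximizer $(a,a')$ of least Euclidean norm, and set

$$U(\xi)\triangleq\min_{z\in\operatorname{supp}\nu}\big\{2^{q-1}\rho(\xi,z)^q-a(z)\big\}+\int a\,d\nu,\qquad\xi\in\mathcal X.$$

Define $U'$ in the same way from $(a',\nu')$, and let $\psi_{\nu,\nu'}\triangleq2^{-q}(U'-U)$. The following lemma is proven in App. A.4.

**Lemma 2** (Test function). *We have $\psi_{\nu',\nu}=-\psi_{\nu,\nu'}$ and $\sup\psi_{\nu,\nu'}-\inf\psi_{\nu,\nu'}\le1$. For every distribution $\mu$,*

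$$\int\psi_{\nu,\nu'}\,d\mu\ge2^{-q}W_q^q(\nu,\nu')-W_q^q(\mu,\nu).$$

Thus a single sample from $\mu$ gives evidence for a candidate near $\mu$ over a distant one. The strength of this evidence does not depend on the dimension.

### 3.2. Pooled neighbors method

**Pool-NN**$(Y,A,i,j)$**:**

**(1) Split the entries.** Set entry $(i,j)$ aside. Independently assign every other observed entry to a training set $\mathcal T$, a validation set $\mathcal V$, or neither, each with probability $1/3$.

**(2) Pool neighbors.** For a partition $P$ of the rows, let $\nu^P_{uv}$ be the empirical distribution of all training samples in column $v$ from rows in the block of $u$. If there are none, call $\nu^P_{uv}$ *blank*. Let $\operatorname{pen}(P)\triangleq(N+1)\log(2|P|)$, where $|P|$ is the number of blocks.

**(3) Choose a partition at each scale.** Let $J\triangleq\lceil\log_2(2M)\rceil$ and $\varepsilon_l\triangleq2^{-l}$. For each $\varepsilon\in\{\varepsilon_1,\dots,\varepsilon_J\}$, put $\gamma\triangleq\min(1,n\varepsilon^{2q})$ and proceed as follows.

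Given partitions $P$ and $P'$, write $\nu=\nu^P_{uv}$ and $\nu'=\nu^{P'}_{uv}$. Call $(u,v)$ *disputed* if exactly one of these is blank, or if neither is blank and $W_q(\nu,\nu')>6\varepsilon$. A disputed entry in $\mathcal V$ receives the score

$$Z_{uv}\triangleq\begin{cases}\dfrac{\gamma}{n\varepsilon^q}\displaystyle\sum_{m=1}^n\psi_{\nu,\nu'}(X_{uv,m})&\text{if neither is blank},\\ \gamma&\text{if only $\nu'$ is blank},\\-\gamma&\text{if only $\nu$ is blank}.\end{cases}$$

With $g(t)\triangleq(1+2t)/(2+t)$, define

$$\Delta(P,P')\triangleq\sum_{(u,v)\in\mathcal V\text{ disputed}}\log g\big(e^{Z_{uv}}\big),$$

$$\operatorname{crit}(P)\triangleq\max_{P'}\big\{\Delta(P',P)-\operatorname{pen}(P')\big\}+\operatorname{pen}(P).$$

Let $\hat P_\varepsilon$ be a uniformly random minimizer of $\operatorname{crit}$.

**(4) Combine the scales.** Let $\hat\nu_0$ be any fixed point mass. For $l\in[J]$, let $\hat\nu_l$ be the candidate of $\hat P_{\varepsilon_l}$ at entry $(i,j)$. Let $\hat l\in\{0,\dots,J\}$ be the largest index such that, for all $1\le l\le\hat l$, the candidate $\hat\nu_l$ is not blank and $W_q(\hat\nu_l,\hat\nu_{l-1})\le21\varepsilon_l$. Return $\hat\mu_{ij}\triangleq\hat\nu_{\hat l}$.

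Since $g(1/t)=1/g(t)$, we have $\Delta(P',P)=-\Delta(P,P')$. The method does not use $L$, $p$, $\pi$, $\phi$, or $\omega$.

## 4. Main results

### 4.1. Error decay rate

Our first result (proven in App. A) is the counterpart of (1).

**Theorem 1** (Rate of error decay for $\hat\mu_{ij}$). *Let Assums. 1 and 2 hold, and let $\omega$ be a sampling modulus for the range of $f$. Take any $\eta\in(0,1]$ and put $k\triangleq Np\,\phi(\eta^{1/q})$. For every $r\in(0,1]$ with $nk\,\omega(r)\ge1$, Pool-NN satisfies*

$$\mathbb E\,W_q^q(\hat\mu_{ij},\mu_{ij})\le C_q\left(\eta+r^q+e^{-k/144}+\sqrt{\frac{\log(2N)}{nMp}}+\frac{\log(2N)}{Mp}\right),$$

*where $C_q$ depends only on $q$.*

Here $k$ is a lower bound on the expected number of $\eta$-neighbors observed in column $j$, so it plays the role of $|\mathcal N_{i,\eta}|$. The radius $r$ is the accuracy of $nk$ samples drawn from $\mu_{ij}$ itself. Lem. 1(c) gives the following special case, which includes the regular distributions of [1] on a common bounded interval.

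**Corollary 1** (One-dimensional regular distributions). *Let Assums. 1 and 2 hold with $q=2$, and let the distributions be as in Lem. 1(c). Then, for every $\eta\in(0,1]$ and with a constant depending only on $c_0$,*

$$\mathbb E\,W_2^2(\hat\mu_{ij},\mu_{ij})\lesssim\eta+\frac1{nk}+e^{-k/144}+\sqrt{\frac{\log(2N)}{nMp}}+\frac{\log(2N)}{Mp}.$$

**Remark 1** (Comparison with (1)). Cor. 1 holds in expectation for every $n\ge1$, and for all $\eta$ with a single estimator. The term $e^{-k/144}$ replaces the conditioning on having a neighbor. The floor $\log^2n/n^2$ disappears. If $\tau$ denotes the last term of (1), our last two terms equal $\tau\sqrt{p/n}+p\tau^2$. In addition, the neighbor count in [1, Lem. 4] needs $\eta$ to be at least of order $1/n$, while here $\eta$ may be arbitrarily small.

**Remark 2** (No comparison between columns). The proof of (1) bounds the squared distance between two rows in the target column by $c_f$ times its average over columns [1, Eq. (29)]. The revised version of [1] assumes $c_f<\infty$ when $N\to\infty$. Our bounds involve no such constant.

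### 4.2. Minimax rate

Let $\mathcal M$ be the class of models satisfying Assums. 1 and 2 with $\mathcal X=[0,1]^D$, row factors uniform on $[0,1]^d$, and $L=1$. The column space, the column law, $f$, and $\pi\ge p$ are otherwise arbitrary. Define

$$R\triangleq(Np)^{-\frac qd}+(nNp)^{-\frac q{d+\max(D,2q)}}+\sqrt{\frac{\log(enMp)}{nMp}}+\frac1{Mp}.$$

**Theorem 2** (Minimax rate). *Let $n\ge1$, $Np\ge1$, and $Mp\ge1$. There are constants $c,C>0$, depending only on $(d,D,q)$, for which the following hold.*

*(a) If $D\ne2q$, Pool-NN satisfies $\sup_{\mathcal M}\mathbb E\,W_q^q(\hat\mu_{ij},\mu_{ij})\le CR$. If $D=2q$, this holds with $nNp$ replaced by $nNp/\log^2(enNp)$ in the second term.*

*(b) Every estimator $\tilde\mu_{ij}$ that does not use the samples at $(i,j)$ satisfies $\sup_{\mathcal M}\mathbb E\,W_q^q(\tilde\mu_{ij},\mu_{ij})\ge cR$. This remains true if $\pi\equiv p$ and the estimator knows $f$ and the column law.*

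We prove (a) in App. B and (b) in App. C. When $p\le1/2$, part (b) extends to all estimators, because the target entry is then missing with probability at least $1/2$.

**Remark 3** (When completion is possible). Under the conditions of Thm. 2, the minimax risk tends to zero if and only if $Np\to\infty$ and $Mp\to\infty$. One sample per entry suffices in every dimension, even when $Mp^2\to0$.

**Remark 4** (Dimension and missingness). The dimension $D$ affects the exponent only in the second term. The number of columns needed for a given accuracy has the same order in every dimension. Also, unknown confounded propensities cost only a constant factor relative to MCAR at level $p$.

**Remark 5** (Gaussian entries). Suppose instead that the entries are distributions on $\mathbb R^D$ with $\mathbb Ee^{\|X\|^2/\sigma^2}\le2$ for a known $\sigma\ge1$. Clip each coordinate at a large multiple of $\sigma\sqrt{\log(eMp)}$. Clipping is 1-Lipschitz, so it preserves Assum. 1, and it moves each distribution by $\mathcal O(1/(Mp))$ in $W_q^q$. After rescaling, Thm. 2(a) holds with an extra factor $\sigma^q\log^{q/2}(eMp)$. This covers Gaussians with bounded parameters, which the theory in [1] excludes.

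## 5. Discussion

We have shown that Wasserstein matrix completion needs neither one-dimensional entries, nor densities, nor MCAR, and we have identified its minimax rate.

Three questions remain. First, Pool-NN searches over all partitions and so takes exponential time, whereas Dist-NN is fast. Our theorems do not improve the guarantee for Dist-NN itself, and we do not know whether the rate $R$ is attainable in polynomial time. Second, a logarithmic gap remains at $D=2q$. Third, our lower bounds for the first three terms of $R$ use distributions with atoms, so we make no optimality claim for smoother subclasses.

# Appendix

## Appendix A. Proof of Thm. 1: Error decay rate

Say that an entry *fails at scale* $\varepsilon$ if the candidate of $\hat P_\varepsilon$ there is blank or is more than $7\varepsilon$ from the true distribution in $W_q$. Define

$$\theta(t)\triangleq Np\,\phi(t)\min\{1,n\omega(t)\},\qquad K(t)\triangleq\min\{N+1,1/\phi(t)\}.$$

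Both upper bounds follow from the next proposition, proven in Sec. A.1.

**Proposition 1** (Failure at one scale). *For each $\varepsilon\in\{\varepsilon_1,\dots,\varepsilon_J\}$,*

$$\mathbb P\big((i,j)\text{ fails at scale }\varepsilon\big)\le10^4e^{-\theta(\varepsilon/16)/144}+\frac{108\log(2K(\varepsilon/16))}{Mp\,\min(1,n\varepsilon^{2q})}.$$

Suppose $(i,j)$ fails at none of $\varepsilon_1,\dots,\varepsilon_l$, where $l\ge0$. Since $W_q(\hat\nu_0,\mu_{ij})\le1$, the triangle inequality gives $\hat l\ge l$. Hence

$$W_q(\hat\mu_{ij},\mu_{ij})\le7\varepsilon_l+21\sum_{l'>l}\varepsilon_{l'}\le28\varepsilon_l.$$

Fix $\delta\in(0,1]$, and let $l^*$ be the largest $l\le J$ with $\varepsilon_l\ge\delta$. Then $\varepsilon_{l^*}\le\max(2\delta,1/M)$. If the first failure occurs at some $l\le l^*$, the error is at most $56\varepsilon_l$. Otherwise it is at most $28\varepsilon_{l^*}$. Prop. 1 therefore gives

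$$\begin{aligned}\mathbb E\,W_q^q(\hat\mu_{ij},\mu_{ij})\lesssim{}&\delta^q+\frac1M+\sum_{l\ge1:\,\varepsilon_l\ge\delta}\varepsilon_l^q\,e^{-\theta(\varepsilon_l/16)/144}\\&+\sum_{l\ge1:\,\varepsilon_l\ge\delta}\frac{\log(2K(\varepsilon_l/16))}{Mp}\left(\varepsilon_l^q+\frac1{n\varepsilon_l^q}\right).\end{aligned}\tag{2}$$

This also holds for $\delta>1$, since the loss is at most 1. Because the scales are dyadic, for every $a>0$ we have

$$\sum_{l:\,\varepsilon_l\ge\delta}\varepsilon_l^q\,e^{-(\varepsilon_l/\delta)^a/144}\le C_{q,a}\,\delta^q.\tag{3}$$

Now take

$$\delta=\max\left\{16\eta^{1/q},\ 16r,\ \left(\frac{\log(2N)}{nMp}\right)^{1/(2q)}\right\}.$$

For $\varepsilon\in[\delta,1]$, monotonicity of $\phi$ and of $\omega(t)/t^q$ gives $\theta(\varepsilon/16)\ge\min\{k,(\varepsilon/\delta)^q\}$. By (3), the first sum in (2) is $\lesssim e^{-k/144}+\delta^q$. Since $K\le N+1$, the second sum is

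$$\lesssim\frac{\log(2N)}{Mp}\left(1+\frac1{n\delta^q}\right)\le\frac{\log(2N)}{Mp}+\delta^q.$$

This proves Thm. 1. For Cor. 1, take $r^2=1/(nk\min(1,2c_0^2))$. If this exceeds 1, the claim is trivial. □

### A.1. Proof of Prop. 1: Failure at one scale

Write $t=\varepsilon/16$, $\phi=\phi(t)$, and $\theta=\theta(t)$. We may assume $\theta\ge1$, since otherwise the bound exceeds 1.

In Secs. A.1–A.3 we analyze the *symmetric procedure*, in which $(i,j)$ is split like every other entry. We return to Pool-NN at the end of this proof.

*Oracle partition.* Take a maximal set of centers in $\mathcal H_{row}$ whose pairwise distances exceed $2t$ in the metric $L\,d_{row}$. The closed balls of radius $t$ around them are disjoint and have probability at least $\phi$. So there are at most $1/\phi$ centers. Assign each point to its nearest center, breaking ties in a fixed order. Each resulting cell has probability at least $\phi$ and diameter at most $4t=\varepsilon/4$.

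Let $P^*$ group the rows by cell. Then $|P^*|\le K(t)$, and

$$W_q(\mu_{uv},\mu_{u'v})\le\varepsilon/4\quad\text{for all $v$ and all $u,u'$ in one block of }P^*.\tag{4}$$

Write $\nu^*_{uv}=\nu^{P^*}_{uv}$, and measure the errors of the oracle by

$$b_{uv}\triangleq\begin{cases}2&\text{if $\nu^*_{uv}$ is blank},\\ \varepsilon^{-q}W_q^q(\nu^*_{uv},\mu_{uv})\,\mathbf 1\{W_q(\nu^*_{uv},\mu_{uv})>\varepsilon\}&\text{otherwise}.\end{cases}$$

Let $\mathcal F$ be generated by the latent factors, $\mathcal T$, and the training samples. All candidates, $P^*$, and all $b_{uv}$ are $\mathcal F$-measurable. Given $\mathcal F$, the entries outside $\mathcal T$ belong to $\mathcal V$ independently, with probabilities

$$w_{uv}=\frac{\pi_{uv}}{3-\pi_{uv}}\in\left[\frac p3,\frac{\pi_{uv}}2\right].$$

We write $\sum'$ for sums over entries outside $\mathcal T$. We use two lemmas, proven in Secs. A.2 and A.3.

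**Lemma 3** (Selection). *We have*

$$\mathbb E\Big[\sum\nolimits'w_{uv}\mathbf 1\{(u,v)\text{ is disputed by }P^*,\hat P_\varepsilon\}\Bigm|\mathcal F\Big]\le6\sum\nolimits'w_{uv}b_{uv}+\frac{12\operatorname{pen}(P^*)}{\gamma}.$$

**Lemma 4** (Errors of the oracle). *We have $\mathbb E\sum'\pi_{uv}b_{uv}\le288\,(M+1)Np\,\theta^{-1}e^{-\theta/144}$.*

Suppose an entry is undisputed and $b_{uv}=0$. Then the selected candidate is not blank and lies within $6\varepsilon+\varepsilon$ of $\mu_{uv}$, so the entry does not fail. Moreover, $b_{uv}\ge1$ whenever $b_{uv}\ne0$. Lem. 3 thus gives

$$\frac p3\,\mathbb E\sum\nolimits'\mathbf 1\{(u,v)\text{ fails}\}\le\frac72\,\mathbb E\sum\nolimits'\pi_{uv}b_{uv}+\frac{12(N+1)\log(2K(t))}\gamma.$$

The model is invariant in law under permutations of rows and of columns, and the symmetric procedure is equivariant. So all $(N+1)(M+1)$ entries contribute equally to the left side. By Lem. 4 and $\theta\ge1$,

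$$\mathbb P\big((i,j)\notin\mathcal T,\ (i,j)\text{ fails}\big)\le3024\,e^{-\theta/144}+\frac{36\log(2K(t))}{Mp\gamma}.$$

Finally, given the factors, the event $(i,j)\notin\mathcal T\cup\mathcal V$ has probability at least $1/3$ and is independent of all other entries. On this event, the symmetric procedure coincides with Pool-NN. The failure probability of Pool-NN is therefore at most three times the last bound. □

### A.2. Proof of Lem. 3: Selection

We condition on $\mathcal F$ throughout. Fix a partition $P$ and an entry outside $\mathcal T$ that is disputed by $(P^*,P)$. Let $Z$ be the score it receives if it lies in $\mathcal V$, and let $b=b_{uv}$. We claim that

$$\log\mathbb Ee^{-Z}\le\gamma(b-1).\tag{5}$$

If one candidate is blank, this is immediate from the definitions. Otherwise, Hoeffding's lemma and Lem. 2 give

$$\log\mathbb Ee^{-Z}\le\frac\gamma{\varepsilon^q}\Big(W_q^q(\mu_{uv},\nu^*_{uv})-(3\varepsilon)^q\Big)+\frac{\gamma^2}{8n\varepsilon^{2q}}\le\gamma\Big(b+1-3+\frac18\Big),$$

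where we used $\gamma\le n\varepsilon^{2q}$. This proves (5).

Let $G(s)\triangleq g(e^s)-1$. Then $G(0)=0$ and $G'(s)=3e^s/(2+e^s)^2$. This derivative lies in $(0,1/2]$ everywhere and is at least $1/6$ on $[-1,0]$. Since $g$ is increasing and concave, Jensen's inequality and (5) yield

$$\mathbb E\,e^{-\log g(e^Z)}-1=\mathbb E\,g(e^{-Z})-1\le G(\gamma b-\gamma)\le\frac{\gamma b}2-\frac\gamma6.$$

The entry lies in $\mathcal V$ with probability $w_{uv}$, independently of the others. Using $1+x\le e^x$ and multiplying over entries, we obtain

$$\mathbb E\,e^{-\Delta(P^*,P)}\le e^{B-H(P)},$$

where

$$B\triangleq\frac\gamma2\sum\nolimits'w_{uv}b_{uv},\qquad H(P)\triangleq\frac\gamma6\sum\nolimits'w_{uv}\mathbf 1\{(u,v)\text{ is disputed by }P^*,P\}.$$

There are at most $m^{N+1}$ partitions with $m$ blocks, so $\sum_Pe^{-\operatorname{pen}(P)}\le(N+1)2^{-(N+1)}\le1$. Therefore

$$\zeta\triangleq\log\sum_P\exp\big(-\Delta(P^*,P)+H(P)-B-\operatorname{pen}(P)\big)$$

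satisfies $\mathbb Ee^\zeta\le1$, and hence $\mathbb E\zeta\le0$. By the definition of $\zeta$, every $P$ satisfies

$$\Delta(P^*,P)\ge H(P)-B-\operatorname{pen}(P)-\zeta.\tag{6}$$

Antisymmetry, (6), and $H\ge0$ give $\operatorname{crit}(P^*)\le B+\zeta+\operatorname{pen}(P^*)$. Taking $P'=P^*$ in the maximum that defines $\operatorname{crit}(\hat P_\varepsilon)$ and using (6) gives

$$\operatorname{crit}(\hat P_\varepsilon)\ge H(\hat P_\varepsilon)-B-\zeta-\operatorname{pen}(P^*).$$

Since $\hat P_\varepsilon$ is a minimizer, $H(\hat P_\varepsilon)\le2(B+\zeta+\operatorname{pen}(P^*))$. Take expectations and multiply by $6/\gamma$. □

### A.3. Proof of Lem. 4: Errors of the oracle

Put $\alpha\triangleq\min\{1,n\omega(t)\}/6$, so that $\theta=6Np\phi\alpha$. Fix a block of $P^*$ and a column $v$. Let $S$ be the number of training entries of the block in this column.

*Step 1: One entry.* Condition on the factors and on $\mathcal T$. Fix a row $u$ in the block, and suppose $S\ge1$. Couple each of the $s=nS$ pooled samples $X_m$ optimally with some $X'_m\sim\mu_{uv}$, independently over $m$. By (4), $\mathbb E\rho(X_m,X_m')^q\le(\varepsilon/4)^q$. Writing $\mu^{(s)}_{uv}$ for the empirical distribution of the $X'_m$, we have

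$$W_q(\nu^*_{uv},\mu_{uv})\le\Big(\frac1s\sum_m\rho(X_m,X'_m)^q\Big)^{1/q}+W_q(\mu_{uv}^{(s)},\mu_{uv}).$$

Let $r\in[\varepsilon,1]$. The summands lie in $[0,1]$, and their total mean is at most $s(r/2)^q/2$. By the Chernoff bound, the first term exceeds $r/2$ with probability at most $e^{-s(r/2)^q/6}$. By Def. 1, the second does so with probability at most $e^{1-s\omega(r/2)}$. Also,

$$(r/2)^q\ge\omega(r/2)\ge(r/\varepsilon)^q\,\omega(t).$$

Since $W_q\le1$, it follows that

$$\mathbb P\big(\varepsilon^{-q}W_q^q(\nu^*_{uv},\mu_{uv})>x\big)\le4e^{-\alpha Sx}\qquad\text{for all }x\ge1.$$

Integrating this tail bounds the conditional mean of $b_{uv}$ by $4(1+1/(\alpha S))e^{-\alpha S}$. Hence

$$\mathbb E[b_{uv}\mid\text{factors},\mathcal T]\le4\left(1+\frac2{\alpha(S+1)}\right)e^{-\alpha S}.\tag{7}$$

This bound also holds when $S=0$, since then $b_{uv}=2$.

*Step 2: One block and one column.* Let $\Lambda\triangleq\sum_{u\in\text{block}}\pi_{uv}$. Given the factors, $S$ is a sum of independent Bernoulli variables with total mean $\Lambda/3$. Thus $\mathbb Ez^S\le e^{-(1-z)\Lambda/3}$ for $z\in[0,1]$. For $z=e^{-\alpha}$ we have $1-z\ge\alpha/2$ and $1/z\le4/3$, so

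$$\mathbb Ez^S\le e^{-\alpha\Lambda/6},\qquad\mathbb E\frac{z^S}{S+1}=\frac1z\int_0^z\mathbb E\,\tau^S\,d\tau\le\frac4\Lambda e^{-\alpha\Lambda/6}.$$

By (7), the expected contribution of this block and column to $\sum'\pi_{uv}b_{uv}$ is at most

$$\frac4\alpha(\alpha\Lambda+8)\,e^{-\alpha\Lambda/6}\le\frac{48}\alpha e^{-\alpha\Lambda/12}.$$

The right side decreases in $\Lambda$. This is why no upper bound on the propensities is needed: a heavily observed group carries more weight, but its pooled estimate errs exponentially less often.

*Step 3: Summation.* A cell containing $m$ rows has $\Lambda\ge pm$. The count $m$ is binomial with $N+1$ trials and success probability at least $\phi$. Hence

$$\mathbb Ee^{-\alpha pm/12}\le e^{-N\phi\alpha p/24}=e^{-\theta/144}.$$

Summing over at most $1/\phi$ cells and $M+1$ columns gives $48(M+1)(\alpha\phi)^{-1}e^{-\theta/144}$, which is the claimed bound. □

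### A.4. Proofs of Lems. 1 and 2

*Proof of Lem. 1.* Let $s_0(t)$ be the least positive integer such that $\sup_\mu\mathbb EW_q^q(\mu^{(s)},\mu)\le t^q/2$ for all $s\ge s_0(t)$. It is nonincreasing in $t$. It is also finite, since a partition of $\mathcal X$ into $m$ sets of diameter at most $h$ gives $\mathbb EW_q^q(\mu^{(s)},\mu)\le h^q+\sqrt{m/s}$.

Changing one sample changes $W_q^q(\mu^{(s)},\mu)$ by at most $1/s$. For $s\ge s_0(t)$, McDiarmid's inequality therefore gives $\mathbb P(W_q(\mu^{(s)},\mu)>t)\le e^{-st^{2q}/2}$. So the tail bound in Def. 1 holds whenever

$$\omega(t)\le\min\{t^{2q}/2,\ 1/s_0(t)\},$$

because it is trivial for $s<s_0(t)$. For (a), take $\omega(t)=t^{2q}/(2s_0(t))$.

For (b), we use Fournier and Guillin [16, Thm. 1]. Uniformly over distributions on $[0,1]^D$, it gives

$$\mathbb EW_q^q(\mu^{(s)},\mu)\le C_{D,q}\begin{cases}s^{-1/2}&\text{if }D<2q,\\s^{-1/2}\log(1+s)&\text{if }D=2q,\\s^{-q/D}&\text{if }D>2q.\end{cases}$$

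Thus $s_0(t)\lesssim t^{-\max(D,2q)}$, with an extra factor $\log^2(e/t)$ when $D=2q$.

For (c), the quantile function of $\mu$ is $(1/c_0)$-Lipschitz. Let $F_s$ be the empirical distribution function of $s$ uniform variables. The quantile coupling gives

$$c_0W_2(\mu^{(s)},\mu)\le\sup_x|F_s^{-1}(x)-x|=\sup_x|F_s(x)-x|.$$

By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [17], the right side exceeds $c_0t$ with probability at most $2e^{-2sc_0^2t^2}$. □

*Proof of Lem. 2.* Exchanging $\nu$ and $\nu'$ exchanges $a$ and $a'$, which gives antisymmetry. Each of $U$ and $U'$ has oscillation at most $2^{q-1}$, which gives the second claim.

For all $\xi$ and all support points $z,z'$,

$$a(z)+a'(z')\le\rho(z,z')^q\le2^{q-1}\big(\rho(\xi,z)^q+\rho(\xi,z')^q\big).$$

Hence $U+U'\ge W_q^q(\nu,\nu')$, and so $\psi_{\nu,\nu'}\ge2^{-q}W_q^q(\nu,\nu')-2^{1-q}U$. Integrating the inequality $U(\xi)\le2^{q-1}\rho(\xi,z)^q-a(z)+\int a\,d\nu$ against an optimal coupling of $\mu$ and $\nu$ gives $\int U\,d\mu\le2^{q-1}W_q^q(\mu,\nu)$. The last claim follows. □

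## Appendix B. Proof of Thm. 2(a): Upper bound

Here $\phi(t)\ge t^d$ for $t\le1$, and $\omega$ is given by Lem. 1(b). Set

$$t_0\triangleq C_1\max\left\{(Np)^{-1/d},\ (nNp)^{-1/(d+\max(D,2q))}\right\},$$

with $nNp$ replaced by $nNp/\log^2(enNp)$ if $D=2q$. If $t_0>1$, the claim is trivial. Otherwise, a large enough $C_1=C_1(d,D,q)$ ensures that $Np\,t_0^d\min\{1,n\omega(t_0)\}\ge1$.

Apply (2) with

$$\delta=\max\left\{16t_0,\ \left(\frac{\log(enMp)}{nMp}\right)^{1/(2q)}\right\}.$$

We may again assume $\delta\le1$. For $\varepsilon\in[\delta,1]$ we have $\theta(\varepsilon/16)\ge(\varepsilon/\delta)^d$. By (3), the first sum in (2) is $\lesssim\delta^q$.

Next, $\log(2K(\varepsilon/16))\lesssim\log(e/\varepsilon)$, and the series $\sum_l\varepsilon_l^q\log(e/\varepsilon_l)$ converges. So the second sum is

$$\lesssim\frac1{Mp}+\frac{\log(e/\delta)}{nMp\,\delta^q}\le\frac1{Mp}+\delta^q,$$

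where we used $\delta\ge1/(nMp)$. The risk is thus $\lesssim\delta^q+1/(Mp)$, as claimed. □

## Appendix C. Proof of Thm. 2(b): Lower bound

We take $\pi\equiv p$. For each term of $R$, we give a single model in which every estimator has risk at least of that order. The supremum over $\mathcal M$ is then at least a constant times $R$.

Let $\mathcal G$ be any $\sigma$-field containing the data and randomness available to the estimator. Let $\mu'$ be a conditionally independent copy of $\mu_{ij}$ given $\mathcal G$. The triangle inequality gives

$$\mathbb EW_q^q(\mu_{ij},\mu')\le2^q\,\mathbb EW_q^q(\tilde\mu_{ij},\mu_{ij}).\tag{8}$$

So it suffices to bound the left side from below.

For $h$ the reciprocal of an integer, divide $[0,1]^d$ into $h^{-d}$ cubes of side $h$. Let $\kappa(x)$ be the cube containing $x$. Let $\beta(x)\in[0,h/4]$ be half the distance from $x$ to the boundary of that cube. We use three elementary facts:

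- For any signs $(\sigma_\kappa)$, the map $x\mapsto\sigma_{\kappa(x)}\beta(x)$ is 1-Lipschitz.
- The cube $\kappa(x_i)$ is uniform and independent of $\beta\triangleq\beta(x_i)$.
- We have $\mathbb E\beta^q\ge2^{-d}(h/8)^q$.

We identify $[0,1]$ with the first coordinate axis of $[0,1]^D$, whose unit vector is $e_1$.

### C.1. The terms $(Np)^{-q/d}$ and $(nNp)^{-q/(d+D)}$

Let $\Gamma$ be the set of centers of the $h^{-D}$ cubes of side $h$ in $[0,1]^D$. A column factor $y=(\sigma_{\kappa,z})$ consists of independent uniform signs indexed by latent cubes $\kappa$ and centers $z\in\Gamma$. Define

$$f(x,y)\triangleq h^D\sum_{z\in\Gamma}\delta_{z+\sigma_{\kappa(x),z}\beta(x)e_1}.$$

Matching atoms with the same $z$ verifies Assum. 1. Let $\mathcal G$ be generated by the data and all row factors, and choose

$$1/h=\big\lceil\min\{(2Np)^{1/d},(2nNp)^{1/(d+D)}\}\big\rceil.$$

The sign $\sigma_{\kappa(x_i),z}$ of column $j$ remains uniform given $\mathcal G$, unless another row in $\kappa(x_i)$ has a sample in column $j$ lying in the cube of $z$. Given $x_i$, this exception has probability at most $Nph^d\min(1,nh^D)\le1/2$. So this sign differs between $\mu_{ij}$ and $\mu'$ with probability at least $1/4$.

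When it differs, the corresponding atom of $\mu_{ij}$ is at distance at least $\min(2\beta,h-2\beta)=2\beta$ from every atom of $\mu'$. The left side of (8) is therefore at least

$$\tfrac14\,\mathbb E(2\beta)^q\gtrsim h^q\gtrsim\max\big\{(Np)^{-q/d},(nNp)^{-q/(d+D)}\big\}.$$

### C.2. The terms $(nNp)^{-q/(d+2q)}$ and $\sqrt{\log(enMp)/(nMp)}$

Let $h\le1/16$ and $m\triangleq h^q$. For $|a|\le h/4$, define

$$\lambda_a\triangleq\Big(\frac{1-m}2+\frac{am}h\Big)\delta_0+m\operatorname{Unif}[0,1]+\Big(\frac{1-m}2-\frac{am}h\Big)\delta_1.$$

The quantile function of $\lambda_a$ at $t$ is $(t-\frac{1-m}2)/m-a/h$, clipped to $[0,1]$. Two such functions differ by at most $|a-a'|/h$, with equality on an interval of length at least $m/2$. Their difference has constant sign, so its $L^1$ norm equals the absolute difference of the means, $m|a-a'|/h$. Consequently,

$$\tfrac12|a-a'|^q\le W_q^q(\lambda_a,\lambda_{a'})\le|a-a'|^q.\tag{9}$$

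Moreover,

$$\operatorname{KL}(\lambda_a\|\lambda_0)\le\chi^2(\lambda_a\|\lambda_0)=\frac{4(am/h)^2}{1-m}\le h^{2q}.\tag{10}$$

Let a column factor $y=(\sigma_\kappa)$ consist of independent uniform signs, and put $f(x,y)\triangleq\lambda_{\sigma_{\kappa(x)}\beta(x)}$. By (9), Assum. 1 holds. We use this model with two choices of $h$.

*Unknown sign.* Take $1/h=\max\{16,\lceil(8nNp)^{1/(d+2q)}\rceil\}$, and let $\mathcal G$ be generated by the data and all row factors. Given $x_i$, let $Q_\sigma$ be the law of these variables when the sign of column $j$ at $\kappa(x_i)$ is set to $\sigma\in\{-1,0,1\}$.

The expected number of samples affected by this sign is $nNph^d$. The chain rule, convexity, and (10) give

$$\operatorname{KL}(Q_{\pm1}\|Q_0)\le nNp\,h^{d+2q}\le1/8.$$

By Pinsker's inequality, $\operatorname{TV}(Q_1,Q_{-1})\le1/2$. So any guess of the sign, including its conditionally independent copy, is wrong with probability at least $1/4$. By (9), the left side of (8) is at least $\mathbb E(2\beta)^q/8\gtrsim(nNp)^{-q/(d+2q)}$. Together with Sec. C.1, this gives the second term of $R$.

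*Unknown cube.* Write $T=nMp$, and take $1/h=\lceil C_2(T/\log(eT))^{1/(2q)}\rceil$ with $C_2\ge16$. Then $\log(1/h)\ge c_q\log(eT)$ and $Th^{2q}\le C_2^{-2q}\log(eT)$. For $C_2$ large enough in terms of $q$, we get $Th^{2q}\le\frac14\log(1/h)$.

Now let $\mathcal G$ be generated by the data, all column factors, the other row factors, and $\beta$. The conditional law of $\kappa=\kappa(x_i)$ depends only on $\beta$, the factors $(y_v)_{v\ne j}$, and the data of row $i$ outside column $j$. Draw $\kappa'$ from this law. Then $(\kappa,\kappa',\beta)$ is independent of $y_j$.

Given $\beta$, (10) bounds the mutual information between $\kappa$ and these variables by $Th^{2q}$. Fano's inequality gives

$$\mathbb P(\kappa'\ne\kappa\mid\beta)\ge1-\frac{Th^{2q}+\log2}{d\log(1/h)}\ge\frac12.$$

When $\kappa'\ne\kappa$, the two signs in column $j$ differ with probability $1/2$. By (9), the left side of (8) is at least

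$$\tfrac18\,\mathbb E(2\beta)^q\gtrsim h^q\gtrsim\sqrt{\log(eT)/T}.$$

### C.3. The term $1/(Mp)$

Let the column factors be Bernoulli with mean $1/(2Mp)$. Write $x^{(1)}$ for the first coordinate of $x$, and put

$$f(x,y)\triangleq\operatorname{Unif}\big[yx^{(1)}/2,\ (yx^{(1)}+1)/2\big].$$

This satisfies Assum. 1. Let $\mathcal G$ be generated by the data, all column factors, and the other row factors.

Consider the event that $y_j=1$ and that row $i$ is observed in no column $v\ne j$ with $y_v=1$. By independence and a union bound, it has probability at least $1/(4Mp)$. On this event, $x_i$ remains uniform given $\mathcal G$. Hence $W_q(\mu_{ij},\mu')$ is half the distance between two independent uniform variables on $[0,1]$. The left side of (8) is therefore $\gtrsim1/(Mp)$, which completes the proof. □
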